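# MONOTONE CIRCUITS FOR THE MINIMUM s-t CUT OF A PLANAR NETWORK WITH REAL COSTS NEED $\Theta(n^{3/2})$ GATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a fixed planar undirected network with $n$ edges and terminals $s,t$. We consider circuits that compute the cost of a minimum s-t cut from the edge costs, where a gate may be *any* nondecreasing function of two real arguments. For real costs, we show that $\Omega(n^{3/2})$ gates are necessary on an explicit $G$. This is tight, since $O(n^{3/2})$ gates of the types min and $+$ suffice on every $G$.

We also bound the cost of deciding whether the minimum cut reaches a fixed threshold. For each $\epsilon>0$ there are planar networks on which this takes $n^{3/2-\epsilon}$ monotone gates when the costs are integers $\le n^{3/2}$. There are others on which it takes $n^{3/2-\epsilon}$ AND and OR gates when the costs are 0 or 1. Thus the nearly linear time of Reif's algorithm and its successors cannot be attained by monotone circuits.

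**Key words.** planar network, minimum s-t cut, monotone circuit, lower bound, nested dissection

## 1. Introduction

Reif [16] computes a minimum s-t cut of a planar undirected network in time $O(n\log^2 n)$ for real costs, with better bounds for polynomially bounded integer costs and for unit costs. The time for real costs was lowered to $O(n\log n)$ by Frederickson [3] and to $O(n\log\log n)$ by Italiano, Nussbaum, Sankowski and Wulff-Nilsen [8]. Weihe [18] solves the unit cost case in linear time.

Reif's algorithm finds one shortest cycle of the dual and divides the network along it. It combines costs only by adding them and taking minima, but its subproblems depend on the costs. On a cylindrical grid, the earlier method of Itai and Shiloach [7] makes about $\sqrt n$ shortest path computations on the whole grid. We ask how much of Reif's saving survives if the subproblems must be fixed in advance, as they are in a pure dynamic program. With $O(n^{3/2})$ operations this can always be done, by nested dissection [11]. We show that this bound cannot be improved, even if min and $+$ are supplemented by every monotone function of two arguments. We prove a lower bound for each of Reif's three kinds of costs.

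| Costs | Gates | Task | Lower bound |
|---|---|---|---|
| reals in $[1,5]$ | all monotone | value | $\Omega(n^{3/2})$ |
| integers in $[1,n^{3/2}]$ | all monotone | threshold | $n^{3/2-\epsilon}$ |
| 0 or 1 | AND, OR | threshold | $n^{3/2-\epsilon}$ |

We know of no earlier superlinear bound for planar minimum s-t cut in these models, or even for $(\min,+)$ circuits. Bounds of order $n^{3/2}$ were known for particular procedures: for vertex elimination on a grid (Hoffman, Martin and Rose [6]) and for reduction by electrical transformations (Chang and Erickson [2]). Lower bounds for $(\min,+)$ circuits solving other problems were given by Jerrum and Snir [9]; see Jukna [10], and Hertrich and Stargalla [5] for circuits with scalar multiplication. Those arguments use the algebraic form of the gates. Circuits with arbitrary monotone gates are due to Pudlák [13]. In nonplanar networks the minimum cut problem contains bipartite matching, for which Rao [14] proves an exponential bound on AND and OR gates.

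We use several known ideas. Our charging of progress to gates is modelled on [9]. For integer costs we use Razborov's approximation method [15], with Pudlák's treatment of real gates [13], Rossman's robust sunflowers [17], and the spread condition of [1]. The construction also resembles the lifting theorems of [4], [12]. Two obstacles are special to our problem. First, the cycles of a planar graph cross, so their costs cannot be chosen independently. Second, with unit costs a potential can vary only slowly. We overcome both by building random cycles and random potentials together at several scales.

Section 2 gives definitions and a combinatorial lemma, and § 3 gives the upper bound. Section 4 proves the lower bound for real costs. Section 5 constructs the hard integer inputs, and § 6 proves the remaining two bounds. Section 7 concludes.

## 2. Preliminary definitions

**2.1. Networks and circuits.** A *network* is a connected undirected graph with $n$ edges, terminals $s,t$, and nonnegative costs $c(e)$. Multiple edges are allowed. They can be avoided by subdividing each edge and giving both halves its cost.

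A *monotone circuit* for a fixed graph is an acyclic digraph whose nodes are sources and gates. A *source* computes a nondecreasing (possibly constant) function of one cost $c(e)$. A *gate* $g$ applies a real function, nondecreasing in each argument, to the values of its two *children* $g_1,g_2$. No continuity is assumed. We write $g(c)$ for the value of node $g$ on costs $c$, and $T$ for the number of gates. Nodes are ordered so that children precede their parents.

**2.2. The cylinder.** Let $k$ be a large power of two. The graph $\Gamma_k$ has a vertex $(u,y)$ for each *abscissa* $u\in\mathbb Z_k$ and *height* $y\in\{0,\dots,k\}$ with $u+y$ even. Its $k^2$ edges join a *tail* $(u,y)$ to a *head* $(u+1,y\pm1)$.

Draw $\Gamma_k$ on a cylinder. Let $G_k$ be its dual, with $s,t$ the faces at the two ends. We identify the edges of $G_k$ with those of $\Gamma_k$. The inclusion-minimal s-t cuts of $G_k$ are then the simple cycles of $\Gamma_k$ that wind once around the cylinder.

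A *ring* is a cycle with one vertex at each abscissa. Let $f:\mathbb R/k\mathbb Z\to[2,k]$ be 1-Lipschitz. The *ring of* $f$ has at abscissa $u$ the largest height $y\le f(u)$ with $u+y$ even. Consecutive heights differ by exactly 1, so this is a ring.

PROPOSITION 1. *Let $\Psi$ be a function on the unrolled cylinder with $\Psi(u+k,y)=\Psi(u,y)+\lambda$. If the costs $c(e)=\Psi(\mathrm{head}\,e)-\Psi(\mathrm{tail}\,e)$ are nonnegative, then the minimum s-t cut of $G_k$ costs $\lambda$.*

*Proof.* Every ring costs $\lambda$. On any cycle that winds once, a signed sum of the costs equals $\lambda$. □

**2.3. Runs.** Consider a cycle with $N$ vertices, where $N\ge1024$ is a power of two. For a set $S$ of its edges, a *run* is a maximal path in $S$, and an *end* is a vertex incident with exactly one edge of $S$. For an integer $1\le a\le N/128$, three vertices are *$a$-wide* if their pairwise distances are at least $a$ and some two are at distance at least $N/128$.

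LEMMA 1. *Give each node $g$ of a circuit an edge set $S_g$, with $|S_g|\le1$ at sources and $S_g\subseteq S_{g_1}\cup S_{g_2}$ at gates. For a gate $g$, let $W_g$ be the largest $a$ such that the ends of $S_{g_1}$ and $S_{g_2}$ together include an $a$-wide triple. Put $W_g=0$ if there is no such triple or if either set is empty. If some $S_{g_1}\cup S_{g_2}$ contains $N/8$ consecutive edges, then $\sum_gW_g\ge N/128$.*

*Proof.* Start at the first such gate. All runs at earlier nodes have fewer than $N/8$ edges. We descend through the circuit, keeping a gate $g$ and a path $I\subseteq S_{g_1}\cup S_{g_2}$ with $|I|\ge N/16$. Initially $|I|=N/8$. Let $J$ be a run of a child that maximizes $|I\cap J|$.

Suppose $|I\cap J|\le N/128$. Split $I$ into five subpaths of more than $N/128$ edges each. None lies within one run, so each has an end in its interior. The first, third and fifth of these ends give $W_g=N/128$, and we are done.

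Otherwise the ends of $J$ are more than $N/128$ apart. Let $\ell=|I\setminus J|$. If $\ell>0$, then $I$ has at least $\ell/2$ edges on one side of $J$. The outermost of them lies in another run, whose outer end is at distance at least $\ell/2$ from both ends of $J$. (These paths span fewer than $3N/8$ edges, so distances are measured along them.) Hence $W_g\ge\min(\ell/2,N/128)$.

Replace $I$ by $I\cap J$ and move to the child that owns $J$. Stop when $|I|<N/16$, which happens at the latest on reaching a source. The values $\ell$ then sum to more than $N/16$. □

## 3. A circuit with $O(n^{3/2})$ gates

To *eliminate* a vertex of a graph, join its neighbors pairwise and delete it. Lipton, Rose and Tarjan [11] show that a simple planar graph with $O(n)$ vertices has an elimination order in which the squares of the degrees at elimination sum to $O(n^{3/2})$. The following is a routine consequence.

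THEOREM 1. *For every planar network with $n$ edges, the cost of a minimum s-t cut is computed by a circuit with $O(n^{3/2})$ gates of the types min and $+$.*

*Proof.* Fix an s-t path. Give a dual edge parity 1 if it crosses this path, and parity 0 otherwise. A simple dual cycle separates $s$ from $t$ exactly when its total parity is odd. Every odd closed walk contains an odd simple cycle. So we seek the cheapest odd closed walk.

For faces $F',F''$, possibly equal, let $d_a(F',F'')$ initially be the least cost of a dual edge of parity $a$ joining them. Entries with no such edge are omitted. Eliminate the faces in the above order. When $F$ is eliminated, lower $d_{a+b}(F',F'')$ to $d_a(F',F)+d_b(F,F'')$ if this is smaller. Do so for all remaining neighbors $F',F''$ and all parities $a,b$.

Each entry is the cost of a walk of its parity. Once all but the last face $F$ of an odd simple cycle are eliminated, $d_1(F,F)$ is at most the cost of that cycle. The answer is therefore $\min_F d_1(F,F)$. □

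## 4. The lower bound for real costs

THEOREM 2. *A monotone circuit that computes the minimum s-t cut cost of $G_k$, for all real edge costs in $[1,5]$, has $\Omega(k^3)=\Omega(n^{3/2})$ gates.*

Fix such a circuit. Let $M\in(3,4)$, and let $\pi$ assign a number in $(0,1)$ to each vertex of $\Gamma_k$. Put
$$z(e)=M+\pi(\mathrm{head}\,e)-\pi(\mathrm{tail}\,e).$$
By Proposition 1, every ring is a minimum cut. For a ring $C$, let $z^C$ equal $z$ on $C$ and 5 elsewhere. Let $1_e$ be the unit vector of edge $e$, and define
$$S_g(C)=\{e\in C:\ g(z^C-r1_e)<g(z)\text{ for all }r\in(0,1)\}.$$
By monotonicity $S_g(C)\subseteq S_{g_1}(C)\cup S_{g_2}(C)$. At a source this set has at most one edge, and at the output it is all of $C$. So Lemma 1 applies to every ring. The next lemma shows that different rings cannot use a node in unrelated ways.

LEMMA 2. *For almost every $(M,\pi)$ the following holds for all nodes $g$ and rings $C,C'$. If $S_g(C')\neq\varnothing$, then $C'$ contains every end of $S_g(C)$.*

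*Proof.* Let $\psi(M,\pi)$ be $g(z)$, or $g(z^C-r1_e)$ for a fixed $r\in[0,1)$. Whenever $|M'-M|+2\|\pi'-\pi\|_\infty\le a$, we have
$$\psi(M-a,\pi)\le\psi(M',\pi')\le\psi(M+a,\pi).$$
So $\psi$ is continuous wherever it is continuous in $M$. Its discontinuities form a Borel set, which meets each line in the direction of $M$ in a countable set. Hence $\psi$ is continuous almost everywhere, and is Lebesgue measurable.

Suppose $S_g(C')\ne\varnothing$. We have $g(z^{C'})\ge g(z)$, while any small decrease of $M$ takes $g(z^{C'})$ below the original value of $g(z)$. At a point of continuity, therefore, $g(z^{C'})=g(z)$.

Now fix a vertex $v\in C\setminus C'$, its two edges $e,e'$ on $C$, and a rational $r_0\in(0,1)$. It suffices to show that the measurable set of $(M,\pi)$ satisfying
$$g(z^{C'})=g(z),\qquad e\in S_g(C),\qquad g(z^C-r_01_{e'})\ge g(z)$$
is null. Suppose two of its points differ only in $\pi(v)$, by $r\in(0,r_0)$. One of $e,e'$ enters $v$ and the other leaves it. So we may name the two cost vectors $z,\tilde z$ in such a way that $\tilde z^C=z^C-r1_e+r1_{e'}$. Then
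$$g(\tilde z)\le g(\tilde z^C-r1_{e'})=g(z^C-r1_e)<g(z).$$
But $\tilde z^{C'}=z^{C'}$, which gives $g(\tilde z)=g(z)$. This contradiction shows that the set meets each line in the direction of $\pi(v)$ in finitely many points. By Fubini's theorem it is null. □

LEMMA 3. *There is a distribution on rings under which any three vertices with $a$-wide abscissas all lie on the ring with probability $O(1/(k^2a))$.*

*Proof.* Let $w=k/1024$. Choose $f$ independently and uniformly in $[2,w+2]$ at the multiples of $w$, which we call knots. Interpolate linearly and take the ring of $f$. Passing through a given vertex confines one value of $f$ to an interval of length 2.

One of the three abscissas is at least $4w$ from both others. The value of $f$ there is independent of the other two values, and has density at most $2/w$.

Let the other two abscissas be at distance $d\ge a$. The values there are convex combinations of the knot values, with coefficient vectors $\beta,\beta'$ having at most two nonzero entries each. If $d\ge2w$, the supports are disjoint and $\|\beta-\beta'\|_\infty\ge1/2$. Otherwise at most four knots are involved, all within $3w$ of the first abscissa. The same convex combinations of the knots give the two abscissas, so $d\le12w\|\beta-\beta'\|_\infty$. As $a\le 8w$, in both cases $\|\beta-\beta'\|_\infty\ge a/(16w)$.

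Since $\beta_i-\beta'_i=\sum_j(\beta_i\beta'_j-\beta_j\beta'_i)$, some $2\times2$ minor has absolute value at least $a/(64w)$. Condition on all knots except the two of this minor. The two values of $f$ then have joint density at most $64/(aw)$. □

*Proof of Theorem 2.* Fix $(M,\pi)$ as in Lemma 2. Let $\partial_g$ be the set of all ends of all the sets $S_g(C)$. For each gate $g$, choose three vertices of $\partial_{g_1}\cup\partial_{g_2}$ whose abscissas are $a_g$-wide, with $a_g$ as large as possible. If there are none, then $W_g=0$ for every ring.

For every ring $C$ we have $W_g\le a_g$. If $W_g>0$, then $S_{g_1}(C)$ and $S_{g_2}(C)$ are both nonempty, so $C$ contains the three chosen vertices. By Lemma 3, $\mathbb E\,W_g=O(1/k^2)$. Lemma 1 now gives $k/128\le T\cdot O(1/k^2)$. □

## 5. Hard inputs with small integer costs

Lemma 2 uses arbitrarily small perturbations, so integer costs need a different argument. Fix an integer $h\ge2$, on which all implied constants may depend. Let $R$ be a large power of two, and put
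$$P=R^h,\qquad A=2^{h+5}RP,\qquad N=A^h,\qquad k=NA/2,$$
$$b_i=2A^i,\qquad H_i=8Pb_i,\qquad w_i=2^hRH_i=A^{i+1}/2=b_{i+1}/4.$$
The notation $\tilde O$ hides powers of $\log N$.

**5.1. Columns and routes.** For $0\le i\le h$, *column* number $j$ of *level* $i$ is the range of abscissas $[jw_i,(j+1)w_i)$. The columns form a tree under inclusion. Its *root* is the single column of level $h$. Its leaves are the $N$ columns of level 0, which we call *positions*. Below the root, even columns are *hub columns* and odd columns are *wire columns*.

A random *route* consists of functions $f_h,\dots,f_0$. We put $f_h\equiv k/2$ and obtain $f_i$ from $f_{i+1}$ by independent choices in the columns of level $i$.

(i) Hub column $j$ gets the number $\eta_j=\lfloor f_{i+1}(jw_i)/H_i\rfloor+U_j$, with $U_j$ uniform in $\{0,\dots,R-1\}$.

(ii) Wire column $j$ gets a uniform *track* $\kappa_j\in\{0,\dots,P-1\}$. Across this column, $f_i$ is the segment from height $\eta_{j-1}H_i+(8\kappa_j+4)b_i$ to height $\eta_{j+1}H_i+(8\kappa_j+4)b_i$. Its *rise* is $\eta_{j+1}-\eta_{j-1}$.

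(iii) Across a hub column, $f_i$ joins the two neighboring segments linearly.

If $f_{i+1}$ is $\ell$-Lipschitz, then $f_i$ is $(2\ell+2^{-h})$-Lipschitz. So every $f_i$ is 1-Lipschitz, and every rise lies in $[-2^hR,2^hR]$. Also $|f_i-f_{i+1}|\le w_i$ at the left end of each hub column, and hence $|f_i-f_{i+1}|\le3w_i$ everywhere.

Let $C$ be the ring of $f_0$. Its vertical distance from $f_i$ is at most $2+3(w_0+\dots+w_{i-1})\le b_i$.

**5.2. Cells and blocks.** For $i<h$, a *tile* of level $i$ is a class of vertices $(u,y)$, $0\le u<k$, having the same three values
$$\lfloor u/b_i\rfloor,\qquad\lfloor(u+y)/b_i\rfloor,\qquad\lfloor(u-y)/b_i\rfloor. \tag{1}$$
A tile lies in one column of its level, and both coordinates vary by less than $b_i$ within it. In a wire column, each tile is a *cell*. In a hub column, cell number $\eta$ is the union of the tiles whose lowest vertex has height in $[\eta H_i,(\eta+1)H_i)$.

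A route uses one *block* in each column below the root. In hub column $j$, the block is the single cell $\eta_j$. In a wire column, it is the set of cells having a vertex within vertical distance $b_i$ of the segment, and it is labelled by that segment. The bounds above give three facts.

(B1) Every vertex of $C$ in a column lies in a cell of the route's block for that column.

(B2) A block has $O(A)$ cells, hence at most $A^2$.

(B3) Distinct blocks of a wire column that have the same rise are disjoint.

For (B3), the two segments are parallel and at least $8b_i$ apart, whereas a common tile would put them within $4b_i$.

Let $K$ be a set of columns below the root. For $1\le j<h$, consider the columns of level $j$ that contain a member of $K$ of lower level. Let $\nu_j(K)$ be the largest number of them whose indices are pairwise at cyclic distance at least 3. Put $\nu(K)=\sum_j\nu_j(K)$.

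LEMMA 4. *Prescribe a block in each column of $K$, where $|K|=O(1)$ and $K$ has $\omega$ wire columns. If $\gamma$ is the probability that the route uses all these blocks, then*
$$R^\omega\gamma\le R^{-|K|}\qquad\text{and}\qquad R^\omega\gamma=O\big(A^{-(1-1/h)\nu(K)}\big).$$

*Proof.* Each block prescribes an $\eta$ or a track. Exposing the levels from the top gives $\gamma\le R^{-(|K|-\omega)}P^{-\omega}$. This implies the first bound, and also $R^\omega\gamma\le\gamma^{1-1/h}$. It remains to prove $\gamma=O(A^{-\nu(K)})$.

Let $u$ be the left end of a column of $K$ of level $i$. Its block fixes $f_i(u)$ to within $H_i$. So for each $j>i$ it confines $f_j(u)$ to a fixed interval of length $O(b_j)$.

Condition on the levels above $j$. We have $f_j(u)=H_j\bar\eta+(8\bar\kappa+4)b_j$, where $\bar\eta$ is a fixed convex combination of at most two of the $\eta$'s, and $\bar\kappa$ is one of at most two tracks. First, $\bar\eta$ must lie in an interval of length $O(1)$, which has probability $O(1/R)$. Given $\bar\eta$, so must $\bar\kappa$, which has probability $O(1/P)$.

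The event thus has probability $O(1/A)$. It depends only on the choices in one column of level $j$ and its two neighbors. So level $j$ supplies $\nu_j(K)$ conditionally independent events of this kind. Multiply over the levels. □

**5.3. Costs.** Each level $1\le i\le h$ has a *tolerance* $\Delta_i$. We treat two cases together.

*Boolean case:* all nodes of the circuit take values in $\{0,1\}$, and $\Delta_i=A^i$.

*General case:* the gates are arbitrary, and $\Delta_i=N^3$.

For $i<h$, put $D_i=3\Delta_{i+1}$ and $q_i=2A^2D_i$. A *labelling* $\xi$ gives each cell of level $i$ an integer in $[1-D_i,\,q_i+D_i]$. It is *inner* if these integers lie in $[1,q_i]$. Let $\pi_\xi(v)$ be the sum of the labels of the $h$ cells containing vertex $v$.

Let $\Psi(u,y)$ be $2u$ plus the sum, over $i<h$, of $2q_i$ times the sum of the three numbers (1). Then $\Psi(u+k,y)-\Psi(u,y)$ is a constant $\lambda$. Put $M_e=\Psi(\mathrm{head}\,e)-\Psi(\mathrm{tail}\,e)$ and
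$$z_\xi(e)=M_e+\pi_\xi(\mathrm{head}\,e)-\pi_\xi(\mathrm{tail}\,e).$$
None of the numbers (1) decreases along an edge, and one of them increases whenever the cell of level $i$ changes. Two labels of level $i$ differ by less than $2q_i$. Hence $2\le z_\xi(e)\le2M_e$. By Proposition 1, the minimum cut for $z_\xi$ costs $\lambda$. We write $g(\xi)$ for $g(z_\xi)$.

A *low input* $x$ consists of a route and an inner labelling $\varphi$. Its costs are $2M_e$ off the ring $C$ and $z_\varphi(e)$ on $C$, except that we subtract 1 on the edge of $C$ from abscissa $k-1$ to 0. Its minimum cut costs less than $\lambda$.

A random $\xi$ is uniform. A random $x$ has a random route and an independent uniform $\varphi$.

## 6. The lower bound for integer costs

THEOREM 3. *In either case of § 5.3, suppose the output of a monotone circuit is larger on every $z_\xi$ than on every low input. Then $T\ge N^3/(A^6\log^{O(1)}N)$.*

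We may assume $T\le N^3/4$. The idea is to compare $x$ with labellings whose costs agree with those of $x$ on all edges of $C$ but one. Carrying the exceptional edge once around the ring shifts the potentials by 1, and the tolerances limit how often this can happen. To separate the inputs, a circuit must either build a long run, as in § 4, or use up a tolerance. We show that both are expensive.

**6.1. Tests.** Regard the positions $0,\dots,N-1$ as the vertices of a cycle. Its edges are called *joints*, and joint $j\in\mathbb Z_N$ lies between positions $j-1$ and $j$. For an integer $r$, put
$$\theta_r(p)=\lfloor(p-r)/N\rfloor\qquad(0\le p<N).$$
Increasing $r$ by 1 changes $\theta_r$ only at position $r\bmod N$.

Let $\alpha$ be a column of level at least 1, with first position $p_\alpha$ and tolerance $\Delta_\alpha$. Let $o_\alpha:\mathbb R\to\mathbb R$ be the continuous function with $o_\alpha(p_\alpha)=0$ that has slope 0 within distance $N/4$ of $p_\alpha+N\mathbb Z$, and slope $-2/N$ elsewhere. Both $\theta_r(p)$ and $o_\alpha(r)$ fall by 1 when $r$ grows by $N$. Moreover,
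$$\theta_r(p)+\lfloor r/N\rfloor\in\{0,-1\},\qquad|o_\alpha(r)+\lfloor r/N\rfloor|\le1. \tag{2}$$

Let $S$ be a set of joints and let $0\le\rho\le1/2$. An *$(S,\rho)$-test* is an integer function $\theta$ on the columns, zero at the root, for which some integer $r$ (its *token*) satisfies:

(i) $r\bmod N\notin S$;

(ii) $\theta(p)=\theta_r(p)$ for every position $p$;

(iii) $|\theta(\alpha)-o_\alpha(r)|\le(1-\rho)\Delta_\alpha$ for every other column $\alpha$, including the root.

Enlarging $S$ or $\rho$ can only remove tests.

The *shift* of a column $\alpha$ of level $i<h$ is $\theta(\alpha)-\theta(\text{parent of }\alpha)$. By (2), its absolute value is at most $D_i$. We say $\xi$ *matches* $(x,\theta)$ *on* $K$ if, for each $\alpha\in K$, it equals $\varphi$ plus the shift of $\alpha$ on every cell of the block of $x$ in $\alpha$. These values are within the range of $\xi$.

Let $\hat K$ consist of the root and all columns of level at least 1 that contain or equal a member of $K$. The shifts on $K$ depend only on the values of $\theta$ on $K\cup\hat K$.

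**6.2. Certificates.** Put $m=5h(h+1)$, so that $R^m\ge N^4$, and put $\zeta=2^{-\log_2^2N}$. We process the nodes in order, *discarding* some low inputs and *killing* some labellings. Each low input $x$ not yet discarded receives at node $g$ a set of columns $K_g$, a set of joints $S_g$ and a number $\rho_g$. We maintain two invariants.

(I1) $|K_g|\le m$ and $\rho_g\le1/2$. Every run of $S_g$ has fewer than $N/8$ joints, and its ends belong to $K_g$.

(I2) If a live $\xi$ matches $(x,\theta)$ on $K_g$ for an $(S_g,\rho_g)$-test $\theta$, then $g(\xi)\le g(x)$.

At a source reading edge $e$, put $\rho_g=0$. If $e\notin C$, put $K_g=S_g=\varnothing$. This is valid because $z_\xi(e)\le2M_e$.

If $e\in C$, let $K_g$ consist of the columns below the root that contain an endpoint of $e$. Let $S_g=\{j\}$ if $e$ crosses joint $j$, and let $S_g=\varnothing$ if $e$ stays within a position. By (B1), a matching $\xi$ has $\pi_\xi-\pi_\varphi=\theta_r(p)$ at an endpoint in position $p$. So $z_\xi(e)=x(e)$ unless $e$ crosses joint $r\bmod N$. At joint 0 this uses the unit subtracted from $x$. Thus (I2) holds.

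At a gate $g$ we take four steps.

*Step 1.* Put $K^\circ=K_{g_1}\cup K_{g_2}$ and $S^\circ=S_{g_1}\cup S_{g_2}$. In the Boolean case put $\rho^\circ=\max(\rho_{g_1},\rho_{g_2})$. In the general case put $\rho^\circ=2(l-1)/N^3$ at the $l$th gate. Discard $x$ if $S^\circ$ contains $N/8$ consecutive joints.

*Step 2.* Call $K\subseteq K^\circ$ *adequate* for $x$ if every $(S^\circ,\rho^\circ)$-test $\theta$ satisfies
$$\Pr[\xi\text{ is live and }g(\xi)>g(x)\mid\xi\text{ matches }(x,\theta)\text{ on }K]\le\zeta^{|K|+1}.$$
Here "live" refers to the moment before $g$ is processed. For $K=K^\circ$ the probability is zero, by (I2) for the children and the monotonicity of $g$. Let $K_g$ be a smallest adequate set.

*Step 3.* Kill every $\xi$ that has $g(\xi)>g(x)$ and matches $(x,\theta)$ on $K_g$, for some remaining $x$ and one of its $(S^\circ,\rho^\circ)$-tests $\theta$.

*Step 4.* The positions in $K_g$ cut the cycle of joints into *gaps*. If there are fewer than two such positions, all joints form one gap. Let $S_g$ be the union of the gaps contained in $S^\circ$. Let $n_\alpha$ count the joints $j\in S^\circ$ at distance at least $N/4$ from $p_\alpha$ in $\mathbb Z_N$, and put
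$$\rho_g=\rho^\circ+\max_{\alpha\in\hat K_g}\frac{2n_\alpha}{N\Delta_\alpha}. \tag{3}$$
Discard $x$ if $|K_g|>m$ or $\rho_g>1/2$.

In the general case, the increment in (3) is at most $2/N^3$. So $\rho^\circ$ is at least the values at the children, as Step 2 requires, and $\rho_g$ never exceeds $1/2$.

Invariant (I1) is clear. For (I2), take an $(S_g,\rho_g)$-test $\theta$ with token $r$. The gap of $r\bmod N$ is not contained in $S^\circ$. Move $r$ by unit steps within this gap, in one direction, until it first reaches a value $r'$ whose joint is outside $S^\circ$. Then $\theta_{r'}=\theta_r$ on the positions of $K_g$. The steps start at distinct joints of $S^\circ$, so $|o_\alpha(r')-o_\alpha(r)|\le2n_\alpha/N$.

Keep $\theta$ on $\hat K_g$, use $\theta_{r'}$ on the positions, and use $-\lfloor r'/N\rfloor$ on all other columns. By (2) and (3), this is an $(S^\circ,\rho^\circ)$-test with the same shifts on $K_g$. So (I2) follows from Step 3.

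Few labellings are killed. Fix at most $2m$ blocks in distinct columns, and values on them. The sets killed at $g$ through these values are nested according to $g(x)$, so their union has conditional probability at most $\zeta$. There are $N^{O(1)}$ choices of blocks and gate. Hence the total fraction killed is at most $N^{O(1)}\zeta=o(1)$.

**6.3. Counting certificates.** We need a weak form of the robust sunflower lemma, and include its proof.

LEMMA 5. *Let $E_1,E_2,\dots$ be finitely many events, each prescribing the values of exactly $d\ge1$ members of a family of independent discrete random variables. Let their probabilities sum to $\mu>0$, and let $\ell$ be a positive integer. Suppose that for each nonempty prescription $\sigma$, the sum of $\Pr[E_i\mid\sigma]$ over the events whose prescriptions include $\sigma$ is at most $\mu/(2(2\ell)^d)$. Then the probability that no $E_i$ occurs is at most $2^{-\ell}$.*

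*Proof.* Color the variables independently and uniformly with $\ell$ colors. Let $Z_a$ count the events that occur and whose variables all have color $a$. Its mean is $\mu/\ell^d$. Only pairs that share a variable and agree on all shared variables contribute positively to its variance. Summing over the shared prescription gives
$$\operatorname{Var}Z_a\le\frac{\mu}{\ell^d}\cdot2^d\cdot\frac{\mu}{2(2\ell)^d}=\frac{(\mathbb EZ_a)^2}{2}.$$
By Chebyshev's inequality, $\Pr[Z_a=0]\le1/2$. Fix a coloring for which these $\ell$ probabilities have average at most $1/2$. The $Z_a$ are now independent, and the product of the probabilities is at most $2^{-\ell}$. □

A *term* specifies one block in each of some columns, together with labels for the cells of these blocks. Its size $|\tau|$ is the number of blocks. Its *weight* $\operatorname{wt}(\tau)$ is the probability that $\xi$ has these labels. The *term of $x$ at $g$* consists of the blocks of $x$ in $K_g$, labelled by $\varphi$. At a gate it is defined for every $x$ that reaches Step 2.

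A *rise assignment* gives each wire column an integer in $[-2^hR,2^hR]$. A term *conforms* to it if its wire blocks have these rises. By (B3), all conforming blocks are disjoint sets of cells. So the restrictions of $\xi$ to them are independent random variables.

LEMMA 6. *There is $L=\log^{O(1)}N$ with the following property. Fix a node $g$, a rise assignment and $d\le2m$. For a conforming term $\sigma$ with $|\sigma|\le d$, let $\mu(\sigma)$ be the sum of $\operatorname{wt}(\tau)/\operatorname{wt}(\sigma)$ over the distinct conforming terms $\tau\supseteq\sigma$ of size $d$ that occur at $g$. Then $\mu(\sigma)\le L^{d-|\sigma|}$.*

*Proof.* At a source, (B1) and (B3) show that all nonempty conforming terms have the same blocks. So $\mu(\sigma)\le1$.

At a gate, suppose $\sigma$ is a largest counterexample, and let $K$ be its set of columns. Then $|K|<d$, and
$$\mu(\sigma')\le\mu(\sigma)/L\qquad\text{for all }\sigma'\supsetneq\sigma. \tag{4}$$
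For each $\tau$ counted in $\mu(\sigma)$, choose a low input $x_\tau$ with that term. We show that $K$ is adequate for one of these inputs, contrary to Step 2.

We first make their tests comparable. For a low input, put $d_\alpha=\lfloor(1-\rho^\circ)\Delta_\alpha\rfloor$. For each $r\in\{0,\dots,N-1\}\setminus S^\circ$, form the vector listing $\theta_r(p)$ for the positions $p\in K$ and, for each $\alpha\in\hat K$, the two integers
$$\lceil o_\alpha(r)-(1-\rho^\circ)\Delta_\alpha\rceil+d_\alpha,\qquad\lfloor o_\alpha(r)+(1-\rho^\circ)\Delta_\alpha\rfloor-d_\alpha.$$
The set of these vectors is the *type* of the input. All entries have absolute value at most 2, so there are $O(1)$ types. Keep only the $x_\tau$ of one type, chosen so that their terms contribute $\mu=\Omega(\mu(\sigma))$.

Among the kept inputs there is an $x$ such that every kept $x_\tau$ satisfies
$$g(x_\tau)\le g(x)\qquad\text{and}\qquad\rho^\circ(x_\tau)\le\rho^\circ(x). \tag{5}$$
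In the general case $\rho^\circ$ is the same for all, and we maximize $g(x)$. In the Boolean case every $g(x_\tau)$ is 0, since otherwise the empty set would be adequate, and we maximize $\rho^\circ$.

Let $\theta$ be an $(S^\circ,\rho^\circ)$-test of $x$, with token $r$. For each kept $\tau$, choose $r'$ with $\lfloor r'/N\rfloor=\lfloor r/N\rfloor$ whose residue gives, for $x_\tau$, the vector that the residue of $r$ gives for $x$. Let $\theta^\tau$ equal $\theta$ on $\hat K$, equal $\theta_{r'}$ on the positions, and equal $-\lfloor r/N\rfloor$ elsewhere.

By (5), each $d_\alpha$ is at least as large for $x_\tau$ as for $x$. So $\theta^\tau$ is an $(S^\circ,\rho^\circ)$-test of $x_\tau$. It has the same shifts on $K$ as $\theta$. By (2), its shift in any other column takes at most two values as $\tau$ varies.

Condition on $\xi$ matching $(x,\theta)$ on $K$. This is the same as matching $(x_\tau,\theta^\tau)$ on $K$. Let $E_\tau$ be the event that $\xi$ matches $(x_\tau,\theta^\tau)$ on the other columns of $\tau$. It has probability $\operatorname{wt}(\tau)/\operatorname{wt}(\sigma)$, so these probabilities sum to $\mu$.

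A nonempty prescription outside $K$ arises, by shifting, from at most $2^{2m}$ terms. By (4), each sum in the hypothesis of Lemma 5 is therefore $O(\mu/L)$. Take $\ell=(2m+1)\log_2^2N$, and let $L$ be a large constant times $\ell^{2m}$. Then the probability that no $E_\tau$ occurs is at most $\zeta^{2m+1}$.

Given $E_\tau$, the probability that $\xi$ is live and $g(\xi)>g(x)$ is at most $\zeta^{d+1}$, by (5) and Step 2 for $x_\tau$. Also $\mu\le N^{O(1)}$, since each tuple of blocks contributes at most 1. So the probability in Step 2, for $x$, $\theta$ and $K$, is at most
$$\zeta^{2m+1}+\mu\zeta^{d+1}\le\zeta^d\le\zeta^{|K|+1}.$$
Hence $K$ is adequate for $x$ and smaller than its $K_g$, a contradiction. □

LEMMA 7. *Fix a gate $g$, and let $x$ be random.*

(a) *The probability that $x$ reaches Step 2 and has $|K_g|=d$ is $\tilde O(R^{-d})$.*

(b) *The probability that $x$ reaches Step 1 and has $\nu(K^\circ)=\nu$ is $\tilde O(A^{-(1-1/h)\nu})$.*

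*Proof.* By (B2), given labels on a block are at most $(1+A^{-2})^{A^2}<3$ times as likely under $\varphi$ as under $\xi$. So $x$ contains a term $\tau$ with probability at most $3^{|\tau|}\operatorname{wt}(\tau)\gamma(\tau)$. Here $\gamma(\tau)$ and $\omega(\tau)$ are as in Lemma 4.

A term conforms to a uniform rise assignment with probability $(2^{h+1}R+1)^{-\omega(\tau)}$. Averaging Lemma 6, with $\sigma$ empty, gives
$$\sum_\tau\operatorname{wt}(\tau)R^{-\omega(\tau)}=\tilde O(1), \tag{6}$$
where the sum is over all terms at $g$. Part (a) follows from the first bound of Lemma 4.

For (b), consider the unions $\tau_1\cup\tau_2$ of the terms of one input at the two children. Such a union has weight $\operatorname{wt}(\tau_1)\operatorname{wt}(\tau_2)/\operatorname{wt}(\sigma)$, where $\sigma=\tau_1\cap\tau_2$. Sum first over $\tau_2$, then over $\sigma\subseteq\tau_1$, and then over $\tau_1$. By Lemma 6, the conforming unions have total weight $\tilde O(1)$. So (6) holds for unions too, and the second bound of Lemma 4 applies. □

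**6.4. Proof of Theorem 3.** Let $\Phi_g=\min(A^{\nu(K^\circ)},N^3)$ if $x$ reaches Step 1 at $g$, and let $\Phi_g=0$ otherwise. Since $N^3=A^{3h}$ and $\nu(K^\circ)=O(1)$, Lemma 7(b) gives
$$\mathbb E\,\Phi_g=\tilde O(A^3). \tag{7}$$
We claim that an input discarded in Step 1, or because $\rho_g>1/2$, satisfies
$$\sum_g\Phi_g=\Omega(N^3/A^3). \tag{8}$$

Two positions at distance at least $3A^j$ lie in columns of level $j$ whose indices are at least 3 apart. For $a\le N$, let $j(a)$ be the number of $j\ge1$ with $3A^j\le a$. Then $A^{j(a)}\ge a/(3A)$, and $j(a)=h-1$ when $a\ge N/128$.

Suppose $x$ is discarded in Step 1. If $K^\circ$ contains an $a$-wide triple of positions at some gate, then $\nu(K^\circ)\ge2(h-1)+j(a)$. So $\Phi_g\ge N^2a/(3A^3)$ at that gate. By (I1), the ends of $S_{g_1}$ and $S_{g_2}$ lie in $K^\circ$. Lemma 1, applied to the nodes processed for $x$, now gives (8).

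Suppose $x$ is discarded because $\rho_g>1/2$. Then we are in the Boolean case, and the increments in (3) sum to more than $1/2$. Consider a gate with a positive increment, attained at a column $\alpha$ of level $i$.

The two children have at most $2m$ runs in all. So one run $J$ contains at least $n_\alpha/(2m)$ of the joints counted by $n_\alpha$. Its two ends lie in $K^\circ$ and are $|J|$ apart. Since $|J|<N/8$, both are at distance at least $N/8$ from $p_\alpha$.

These ends contribute one column to $\nu_j(K^\circ)$ for every $j$, and a second for $j\le j(|J|)$. For $i<j<h$, the column containing $\alpha$ contributes one more. Hence $\nu(K^\circ)\ge(h-1)+j(|J|)+(h-1-i)$. As $\Delta_\alpha=A^i$,
$$\Phi_g\ge\frac NA\cdot\frac{n_\alpha}{6mA}\cdot\frac N{A\Delta_\alpha}=\frac{N^3(\rho_g-\rho^\circ)}{12mA^3}.$$
Summing over the gates gives (8) again.

By (7), (8) and Markov's inequality, these two kinds of discard have probability $\tilde O(TA^6/N^3)$. By Lemma 7(a), a discard because $|K_g|>m$ has probability $\tilde O(TR^{-m})=o(1)$. Likewise, $K_g$ is nonempty at the output with probability $\tilde O(1/R)=o(1)$.

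Suppose $T$ is below the bound of the theorem. Then some $x$ is never discarded and has $K_g=\varnothing$, hence $S_g=\varnothing$, at the output gate $g$. The zero function is a test with token 0, and every labelling matches on the empty set. Some $\xi$ is still live, so (I2) gives $g(\xi)\le g(x)$. This contradicts the hypothesis. □

COROLLARY 1. *For every $\epsilon>0$ and infinitely many $n$, there are a planar network with $n$ edges and an integer $\lambda$ with the following property. Every monotone circuit that outputs 1 if the minimum s-t cut costs at least $\lambda$, and 0 otherwise, for all integer costs in $[1,n^{3/2}]$, has at least $n^{3/2-\epsilon}$ gates.*

*Proof.* Use $G_k$ in the general case. Here $n=k^2=A^{2h+2}/4$. The costs are positive integers of size $O(A^{3h+2})$, hence at most $n^{3/2}$. Theorem 3 gives $T\ge A^{3h-7}$ for large $R$. Choose $h$ large. □

COROLLARY 2. *For every $\epsilon>0$ and infinitely many $n$, there are a planar graph with $n$ edges, terminals $s,t$ and an integer $\lambda$ with the following property. Every circuit of binary AND and OR gates that decides whether a given subset of the edges contains $\lambda$ edge-disjoint s-t paths has at least $n^{3/2-\epsilon}$ gates.*

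*Proof.* Use the Boolean case, and replace each edge $e$ of $G_k$ by $2M_e$ parallel edges. The numbers (1) change on $O(k^2/b_i)$ edges, and $q_i/b_i=3A^3$. So $n=O(k^2A^3)=O(A^{2h+5})$.

Given integer costs $c(e)\le2M_e$, let the $l$th copy of $e$ be present when $c(e)\ge l$. Each input bit is then a nondecreasing function of one cost. By Menger's theorem, the circuit decides whether the minimum cut of $G_k$ costs at least $\lambda$. Theorem 3 gives $T\ge A^{3h-7}$ for large $R$. Choose $h$ large. □

## 7. Conclusion

For real costs, the worst-case monotone circuit size of planar minimum s-t cut is $\Theta(n^{3/2})$. For polynomially bounded integer costs the exponent is again $3/2$. A faster method must therefore either adapt its operations to the costs, as Reif's does, or use a nonmonotone operation. Our bounds say nothing about the time on a RAM, or about circuits with subtraction or negation.

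Two questions remain. For costs 0 and 1, our lower bound covers only AND and OR gates, and we do not know that it is tight, since Theorem 1 uses addition. Also, our networks have $s$ and $t$ far apart, and we have no superlinear bound when they share a face.
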